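\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{mytheorem}{Theorem}
\newcommand{\valsym}{\mbox{\sc ValSymBreak}}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}

\title{Breaking Value Symmetry by Covering Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Introduction}

Breaking a value symmetry can impose a disjunction. Take, for instance,
the symmetry that rotates three colours,
$1 \mapsto 2 \mapsto 3 \mapsto 1$, and insist that a colouring be
lexicographically no larger than its rotation. Colour 3 may then be
used only after colour 1 {\em or} colour 2 has been used.

Walsh showed that it is NP-complete to decide whether the constraint
breaking a given set of value symmetries is generalized arc consistent,
even with linearly many symmetries \cite{walsh07}. We give a short
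proof based on the example above. With one rotation for each edge of a
graph, the constraint just asks for a list of vertices that covers the
edges. A second short reduction, which the first does not need, handles
the special case of interchangeable pairs of values.

\section{Background}

We have variables $X_1,\ldots,X_n$, whose domains are subsets of a
finite set of integer values. A \emph{support} for a constraint picks a
value from each domain so that the constraint holds. The constraint is
\emph{generalized arc consistent} (\emph{GAC}) iff, for every $i$ and
every $d$ in the domain of $X_i$, some support has $X_i=d$.

A \emph{value symmetry} of a problem permutes the values and takes
solutions to solutions. For a set $\Sigma$ of permutations of the
values, the constraint $\valsym(\Sigma,[X_1,\ldots,X_n])$ holds iff
\[
  [X_1,\ldots,X_n] \leq_{\rm lex} [\sigma(X_1),\ldots,\sigma(X_n)]
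  \quad \mbox{for every } \sigma\in\Sigma .
\]
The two sequences first differ at the earliest entry that $\sigma$
moves. So the ordering for $\sigma$ says exactly this:
\begin{equation}\label{first}
  \mbox{the first entry of $[X_1,\ldots,X_n]$ moved by $\sigma$,
  if any, is increased by $\sigma$.}
\end{equation}

The input lists the domains and the members of $\Sigma$ explicitly. As
in \cite{walsh07}, $\Sigma$ need not be a group, and the domains are
the current ones during search, which need not be symmetric. Every such
input arises from a symmetric problem. Indeed, if all variables start
with all values and are unconstrained, then every permutation is a
symmetry, and any domains can be reached by decisions $X_i\neq d$.

A \emph{vertex cover} of a graph is a set of vertices containing an
endpoint of every edge. The only result we assume is that the following
problem is NP-complete \cite{karp72}: given a graph with vertices
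$1,\ldots,N$ and $M\geq 1$ edges, and an integer $1\leq k\leq N$, is
there a vertex cover of size at most $k$?

\section{Static symmetry breaking}

We now prove Theorem 1 of \cite{walsh07}. The linear bound may be read
in terms of either variables or values.

\begin{mytheorem}\label{main}
It is NP-complete to decide whether
$\valsym(\Sigma,[X_1,\ldots,X_n])$ is GAC, even if $|\Sigma|$ is less
than both the number of variables and the number of values.
\end{mytheorem}
\myproof
One support for each variable and each value in its domain forms a
certificate that can be checked in polynomial time, so the problem is
in NP.

For hardness, we reduce from vertex cover. The values are $0,\ldots,t$
where $t=N+M$. The variables $X_1,\ldots,X_{k+1}$ have domain
$\{0,\ldots,N\}$, and are followed by $M$ variables fixed to $t$. For
each edge $\{u,v\}$ with $u<v$, we put into $\Sigma$ the rotation
\[
  u \mapsto v \mapsto t \mapsto u ,
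\]
which fixes all other values. This takes polynomial time, and
$|\Sigma|=M$ meets both bounds.

The rotation increases $u$ and $v$ and decreases $t$. By (\ref{first}),
its ordering holds iff $u$ or $v$ occurs among $X_1,\ldots,X_{k+1}$.
Hence an assignment is a support iff the nonzero values of
$X_1,\ldots,X_{k+1}$ form a vertex cover.

If there is a cover of size at most $k$, any $k$ of these $k+1$
variables can list it, padded with zeros, while the remaining one takes
any value in its domain. So the constraint is GAC. Conversely, if it is
GAC, a support with $X_1=0$ lists a cover of size at most $k$.
\myqed

\medskip
A single fixed variable and $t=N+1$ would be enough for hardness. The
further variables and values serve only to make the bounds on
$|\Sigma|$ immediate.

The same rotations show that pruning is hard before search has even
begun. Give every variable the full domain $\{0,\ldots,t\}$. By
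(\ref{first}), an assignment with $X_{k+1}=t$ is a support iff, for
each edge, an endpoint occurs before the first $t$. In that case the
vertices among $X_1,\ldots,X_k$ form a cover. Conversely, listing a
cover in $X_1,\ldots,X_k$, padded with zeros, gives such a support.
Deciding whether this one value has a support is therefore NP-hard,
even when all domains are full.

\section{Value precedence}

Walsh's reduction gives something beyond the statement of his theorem:
its symmetries come from interchangeable pairs of values. We can obtain
this case from vertex cover too, by using a symmetry for each vertex
and a variable for each edge.

\begin{mytheorem}\label{pairs}
It is NP-complete to decide whether
$\valsym(\Sigma,[X_1,\ldots,X_n])$ is GAC, even if $\Sigma$ consists of
at most $2n$ swaps of disjoint pairs of values. For such $\Sigma$, the
constraint is unchanged when $\Sigma$ is replaced by the group that it
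generates.
\end{mytheorem}
\myproof
By (\ref{first}), the constraint says that if a pair is used at all,
its smaller value is used first. A product of swaps moves both values
of a pair or neither. The first entry that it moves is thus the first
use of some pair, and is increased whenever the constraint holds. This
proves the last claim. Membership in NP is as before.

For hardness, delete isolated vertices from the graph, so that
$N\leq 2M$. The values are $-N,\ldots,N$, and for each vertex $v$ we
put into $\Sigma$ the swap of $-v$ and $v$. The variables
$X_1,\ldots,X_{k+1}$ have domain $\{-N,\ldots,0\}$. They are followed,
for each edge $\{u,v\}$, by a variable with domain $\{u,v\}$. Thus
$|\Sigma|=N\leq 2n$. An assignment is a support iff, for each value $v$
taken by an edge variable, $-v$ occurs among $X_1,\ldots,X_{k+1}$.

If the constraint is GAC, take a support with $X_1=0$. Its edge
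variables use at most $k$ different values, and these form a cover.
Conversely, let $C$ be a cover of size at most $k$. To support $X_i=d$,
give every edge variable other than $X_i$ an endpoint in $C$. Choose
$k$ of the first $k+1$ variables, avoiding $X_i$, to list
$\{-v : v\in C\}$, padded with zeros. Give the remaining one the value
$-|d|$; if $i\leq k+1$, this is just the assignment $X_i=d$. The result
is a support, so the constraint is GAC.
\myqed

\section{Related work}

Lexicographic symmetry breaking constraints go back to Crawford {\it et
al.} \cite{crawford96}. The condition that one value be used before
another is the value precedence of Law and Lee \cite{lawlee04}.

Theorem~\ref{main} and the hardness of pruning with interchangeable
pairs are due to Walsh \cite{walsh07}. His is the only earlier proof we
know, and later accounts refer back to it
\cite{walsh08,bessiere08,walsh10}. It reduces from 3-SAT, with four
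values for each Boolean variable and with separate variables for the
truth assignment and for the clauses. The hard domains are produced by
branching in a surrounding problem built from a switch variable, parity
constraints and pigeonhole constraints. A separate theorem about
generators then gives the linear bound. In our proof of
Theorem~\ref{main}, the edges are encoded by the symmetries themselves,
so there is no need for clause variables, a surrounding problem or a
result about generators.

Walsh's argument ends with the hardness of deciding whether {\em some}
support exists. Bessiere {\it et al.} distinguish this question from
that of deciding whether a constraint is already GAC
\cite{bessiere07}. Our one spare variable gives a many-one reduction to
the latter question directly.

Two of our ingredients have precedents. A late entry that violates a
lexicographic ordering unless an earlier choice has settled it appears
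in Walsh's proof. It also appears in the ``wrongly ordered'' rows that
Katsirelos, Narodytska and Walsh use for row and column symmetry
\cite{katsirelos09}. Taking the sets to be hit as domains is how
Bessiere {\it et al.} reduce hitting set to the {\sc NValue} constraint
\cite{bessiere08}. Our proof of Theorem~\ref{pairs} combines this with
Walsh's idea that the smaller value of a pair unlocks the larger. We
have not seen the encoding of an edge by a rotation elsewhere.

\section{Conclusion}

Breaking a rotation of three values can express that an edge is
covered. This observation, together with one spare variable, proves
that deciding GAC on $\valsym$ is NP-complete with a linear number of
symmetries. It also shows that, for arbitrary sets of symmetries,
pruning all unsupported values is NP-hard even when every domain is
full. A similar reduction shows that deciding GAC on general domains
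remains NP-complete for interchangeable pairs of values.

\end{document}
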